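\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,latexsym}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf A Sharp Converse to Stein's Minimaxity Condition for Variance Mixtures of Normals in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the mean of ${\cal N}_k(\theta,I_k)$ has a variance mixture of centered normals as its prior, the marginal density is proportional to a Laplace transform $G$ evaluated at $s=\|x\|^2/2$. Stein's superharmonicity condition, which is sufficient for minimaxity of the Bayes estimator under quadratic loss, then reads $s\,(G'/G-2\,G''/G')\le k$. We determine how far a minimax estimator can violate it. As $k\to\infty$, the supremum of the left side, over all $s$ and all such priors whose estimator is minimax, is $2k-(\sqrt{8/3}+o(1))\sqrt{k\log k}$. For large $k$, the condition therefore becomes necessary when $k$ is replaced by $2k$, and the factor $2$ cannot be lowered. Over the same class, the supremum of Baranchik's shrinkage function is $2k+(\sqrt6+o(1))\sqrt{k\log k}$. The upper bounds cover improper priors and need no regularity of the mixing measure. The matching examples are proper priors with mixing densities.
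\end{abstract}

\noindent AMS 2020 subject classifications: Primary 62C20, 62C10; secondary 44A10, 60E15.

\noindent Keywords and phrases: Bayes estimate, Laplace transform, logarithmic Sobolev inequality, minimax estimate, multivariate normal mean, superharmonic functions.

\section{Introduction}

The usual way to prove that a Bayes estimator of a normal mean is minimax is to show that an unbiased estimate of its risk never exceeds the minimax value. Minimaxity asks only that this hold on average. In this paper we measure the difference between the two requirements for the most widely used shrinkage priors, the variance mixtures of normals.

Let $X\sim{\cal N}_k(\theta,I_k)$, $k\ge3$, and let the loss be quadratic. Stein \cite{St81} showed that the Bayes estimator with marginal density $m$ is minimax if $\Delta\sqrt m\le0$. For a variance mixture, $m(x)$ is proportional to $G(\|x\|^2/2)$, where $G$ is the Laplace transform of a measure on $(0,1]$. Fourdrinier, Strawderman and Wells \cite[Corollary 4.1]{FSW25} write Stein's condition as
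\begin{equation}\label{stein}
 s\,\varphi(s)\le k\quad\forall s>0,\qquad\text{where}\quad
 \varphi=\frac{G'}{G}-2\,\frac{G''}{G'}\,,
\end{equation}
and propose to construct minimax priors by choosing $\varphi$ and inverting the transform. One is led to ask which functions $\varphi$ outside \eqref{stein} can still give minimax estimators.

Let ${\cal M}_k$ be the set of transforms $G$ of variance mixtures, proper or not, whose estimator is minimax in dimension $k$. We prove that, as $k\to\infty$,
\begin{equation}\label{main1}
 \sup_{G\in{\cal M}_k}\ \sup_{s>0}\ s\,\varphi(s)
 =2k-\big(\sqrt{8/3}+o(1)\big)\sqrt{k\log k}\,.
\end{equation}
Thus $\varphi(s)\le k/s$ is sufficient for minimaxity, $\varphi(s)\le 2k/s$ is necessary for large $k$, and the gap cannot be closed. Writing the estimator as $(1-r(\|x\|^2)/\|x\|^2)\,x$, we also prove that
\begin{equation}\label{main2}
 \sup_{G\in{\cal M}_k}\ \sup_{u>0}\ r(u)=2k+\big(\sqrt6+o(1)\big)\sqrt{k\log k}\,.
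\end{equation}
Hence, in high dimension, minimax variance mixtures can exceed the bound $r\le2(k-2)$ of Baranchik \cite{Ba70} and of Efron and Morris \cite{EM76}, by an amount that \eqref{main2} identifies. Both formulas remain true if only proper priors with a mixing density are allowed.

The difficulty in the upper bounds is that the amount of shrinkage can be exponentially small where \eqref{stein} fails. The resulting loss might then be paid for by gains in a distant part of the sample space. We control this exchange with the logarithmic Sobolev inequality of Gross \cite{Gr75}. Section 2 sets up the model. Section 3 proves the upper bounds and Section 4 constructs the examples that match them. Section 5 lists what remains open.

Minimaxity results for variance mixtures begin with Strawderman \cite{S71} and include those of \cite{FSW98} and, in terms of inverse Laplace transforms, Kubokawa \cite{Ku06}. Maruyama and Matsuda \cite{MM23,MM24} treat half-Cauchy type priors, for which $r$ is not monotone, and Bhagwat, Strawderman and George \cite{BSG26} treat several shrinkage targets. These results give sufficient conditions, and the recent ones are proved by checking the sign of the unbiased estimate of the risk difference. The distinction between a risk inequality and the corresponding differential inequality is studied by Brown \cite{Br88}. Necessary conditions that concern the behavior of the estimator at infinity appear in Strawderman \cite{S72} and Berger \cite{Be76}. We know of no earlier converse to \eqref{stein} that holds at every $s$.

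\section{The Model}

The loss is $\|\delta-\theta\|^2$, so an estimator is minimax if and only if its risk is at most $k$ for every $\theta$. Given $t\in(0,1]$, let $\theta\sim{\cal N}_k(0,t^{-1}(1-t)I_k)$, and let $t$ be distributed according to a nonzero measure $\Pi$. The prior is proper when $\Pi$ is finite. We assume only that the marginal is finite, that is, that $\nu(dt)=t^{k/2}\,\Pi(dt)$ is a finite measure. Then $m(x)=(2\pi)^{-k/2}G(\|x\|^2/2)$ with
\[
 G(s)=\int e^{-st}\,\nu(dt).
\]
If the variance $(1-t)/t$ has a density $h$, then $\nu$ has density $t^{k/2-2}h((1-t)/t)$, as in \cite{FSW25}. Set
\[
 \tau=-\frac{G'}{G}\,,\qquad \beta=-\frac{G''}{G'}\,,\qquad
 \lambda=\beta-\tau=-\frac{\tau'}{\tau}\,,
\]
so that $\varphi=2\beta-\tau=\beta+\lambda$. The numbers $\tau(s)$ and $\beta(s)$ are the means of the laws proportional to $e^{-st}\nu(dt)$ and $te^{-st}\nu(dt)$. Hence both are nonincreasing in $s$, $0<\tau\le\beta\le1$ and $0\le\lambda\le1$.

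With $S=\|X\|^2/2$, the (generalized) Bayes estimator is $\delta_G(X)=(1-\tau(S))X$, and $r(2s)=2s\,\tau(s)$. Stein's unbiased estimate of its risk is $k+2D(S)$, where
\begin{equation}\label{D}
 D(s)=s\Big(2\,\frac{G''(s)}{G(s)}-\tau^2(s)\Big)-k\,\tau(s)=\tau(s)\,\big(s\,\varphi(s)-k\big).
\end{equation}
We write $P$ and $E$ for probability and expectation under $\theta$, and omit the argument $S$ inside expectations. Let $w(s)=\tau(s)/E[\tau]$, and let $Q$ be the probability with density $w(S)$ with respect to $P$. By \eqref{D}, $\delta_G$ is minimax if and only if
\begin{equation}\label{minimax}
 E_Q[S\beta]+E_Q[S\lambda]\le k\qquad\forall\theta\in\R^k .
\end{equation}
Gross's inequality \cite{Gr75} states that $E[g\log g]\le\frac12E[\|\nabla g\|^2/g]$ for any smooth positive probability density $g$ with respect to ${\cal N}_k(\theta,I_k)$. For $g(x)=w(\|x\|^2/2)$ it gives
\begin{equation}\label{lsi}
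 E_Q[\log w]\le E_Q[S\lambda^2]\le E_Q[S\lambda].
\end{equation}

Let $p$, $F$ and $M$ be the density, distribution function and median of $S$ under $P$. Since $w$ is nonincreasing and has mean $1$,
\begin{equation}\label{markov}
 w(s)\,F(s)\le1\qquad\forall s>0 .
\end{equation}
For fixed $s$, both $w(s)$ and $F(s)$ are continuous in $\theta$. Since $E[\tau]\to\tau(\infty)\le\tau(s)$ as $\|\theta\|\to\infty$,
\begin{equation}\label{infty}
 \lim_{\|\theta\|\to\infty}F(s)=0,\qquad \liminf_{\|\theta\|\to\infty}w(s)\ge1 .
\end{equation}

Throughout, we put
\[
 a=k/2,\qquad \sigma=\|\theta\|^2/2,\qquad L=\sqrt{k\log k},\qquad \eps=L/k .
\]
The letter $C$ denotes absolute constants, and $o(\cdot)$ refers to $k\to\infty$. If $N$ is Poisson with mean $\sigma$, then $S$ can be realized as a gamma variable of shape $a+N$ and scale $1$. Its mean is $\mu=a+\sigma$, its variance is $V=a+2\sigma$, and $|M-\mu|\le\sqrt V$. For $\xi>-1$, let $P^\xi$ be the law with density proportional to $e^{-\xi s}p(s)$. It is the law of $S'/(1+\xi)$, where $S'$ is distributed as $S$ with $\sigma/(1+\xi)$ in place of $\sigma$. Its mean is
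\[
 \mu(\xi)=\frac a{1+\xi}+\frac\sigma{(1+\xi)^2}
\]
and its variance is at most $2\mu(\xi)/(1+\xi)$. The following standard facts are proved in the Appendix.

\begin{lemma}\label{chi}
Let $\kappa(s)=(s\,p(s))'/p(s)$ and $J(s)=E[N\mid S=s]$.
\begin{enumerate}
\item We have $\kappa(s)=a+J(s)-s$, $\ J(s)(J(s)+a-1)\le\sigma s$, and $\kappa(\mu(\xi))\ge\xi\,\mu(\xi)$.
\item If $\xi\ge0$ and $s=\mu(\xi)$, then
\[
 -\log F(s)\le\xi^2s-a\,\big(\xi-\log(1+\xi)\big)+C\,(1+\xi\sqrt s).
\]
\item For fixed $c>0$, each of the events $S\le\mu-c\sqrt{V\log k}$ and $S\ge\mu+c\sqrt{V\log k}$ has probability at least $k^{-c^2/2-o(1)}$, uniformly in $\theta$.
\item For $z>0$, $P(S\ge\mu+\sqrt{2Vz}+z)\le e^{-z}$.
\item If $0<\rho\le\sqrt{2M}$ and $y\ge0$, then $P(\|X\|\le\rho-y)\le e^{-y^2/2}\,P(\|X\|\le\rho)$.
\end{enumerate}
\end{lemma}

\section{Necessary Conditions for Minimaxity}

\subsection{The Main Result}

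Part 1 of the next theorem gives the upper bound in \eqref{main2}. It is used in the proof of Part 2, which is the upper bound in \eqref{main1}.

\begin{theorem}\label{upper}
Assume that the prior is a variance mixture as in Section 2 and that $\delta_G$ is minimax in dimension $k\ge3$.
\begin{enumerate}
\item For every $s>0$,
\[
 s\,\tau(s)\le s\,\beta(s)\le k+\sqrt{3/2}\;L+C\sqrt k\,.
\]
\item For every $s>0$,
\[
 s\,\varphi(s)\le2k-\big(\sqrt{8/3}-o(1)\big)L\,,
\]
where the term $o(1)$ depends only on $k$.
\end{enumerate}
\end{theorem}

We fix a point $s_0>0$ and write
\[
 b=\beta(s_0),\qquad B=b\,s_0,\qquad s_*=\inf\{s\in[0,s_0]:\tau(s)\le b/2\},
\]
with $s_*=s_0$ if the set is empty. Note that $s_0\ge B$. The following lemma shows that, to the left of $s_0$, a shortfall of $s\beta(s)$ below $B$ is essentially compensated by a large value of $\log w$. This is the quantity that \eqref{lsi} controls.

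\begin{lemma}\label{left}
For every $\theta$ and every $s\le s_0$,
\begin{equation}\label{left1}
 B-s\,\beta(s)\le1+\log\frac{w(s)}{w(s_0)}+b\,(s_*-s)_+\,.
\end{equation}
Moreover,
\begin{equation}\label{left2}
 b\,E_Q(s_*-S)_+\le b\,(s_0-M)_++3\sqrt B\,.
\end{equation}
\end{lemma}

\noindent{\tt Proof}
On $(s_*,s_0]$ we have $\beta\ge b$ and $\tau\le b/2$, hence $\lambda\ge b/2$ and $\tau\le-2\tau'/b$. Therefore $\int_{s_*}^{s_0}\tau\le1$ and, for $s\le s_0$,
\[
 \log\frac{w(s)}{w(s_0)}\ge\int_{\max(s,s_*)}^{s_0}(\beta-\tau)\ge b\,\big(s_0-\max(s,s_*)\big)-1 .
\]
Since $s\beta(s)\ge bs$, this gives \eqref{left1}.

For \eqref{left2} we may assume that $s_*>0$. Let $\rho=\sqrt{2\min(s_*,M)}$ and $Y=(\rho-\|X\|)_+$. On $\{\|X\|\le\rho\}$ we have $b/2\le\tau(S)\le1$. By Part 5 of Lemma \ref{chi}, for $y>0$,
\[
 Q(Y\ge y)\le\frac{P(\|X\|\le\rho-y)}{(b/2)\,P(\|X\|\le\rho)}\le\frac2b\,e^{-y^2/2}.
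\]
Hence $E_Q[Y^2]\le2\,(1+\log(2/b))$. Now $(s_*-S)_+\le(s_0-M)_++\rho Y$ and $b\rho\le\sqrt{2bB}$. Since $b\,(1+\log(2/b))\le1+\log2$ for $b\le1$, we get $b\rho\,E_Q[Y]\le3\sqrt B$. \hfill$\Box$

\bigskip
\noindent{\tt Proof of Part 1 of Theorem \ref{upper}}
We must bound $B$, and may assume that $B\ge k+1$. At $\theta=0$, \eqref{markov} and Cantelli's inequality give
\[
 w(s_0)\,P(S>s_0)\le\frac{1-F(s_0)}{F(s_0)}\le\frac a{(a+1)^2}<k^{-1/2}.
\]
By \eqref{infty} we can therefore choose $\theta$ such that $w(s_0)\,P(S>s_0)=k^{-1/2}$. For this $\theta$, the monotonicity of $w$ and \eqref{markov} yield
\begin{equation}\label{choice}
 Q(S>s_0)\le k^{-1/2},\qquad w(s_0)\ge e^{-z},\qquad P(S>s_0)\ge e^{-z},
\end{equation}
where $z=\log(1+\sqrt k)$.

By \eqref{minimax} and \eqref{lsi}, $E_Q[S\beta+\log w]\le k$. The event $\{S>s_0\}$ contributes at least $-1$ to this expectation, because $w\log w\ge-1$. On its complement we apply Lemma \ref{left} and \eqref{choice}. We obtain
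\begin{equation}\label{B1}
 (1-k^{-1/2})\,B\le k+2+z+3\sqrt B+b\,(s_0-M)_+\,.
\end{equation}
Suppose that $M<s_0$. By \eqref{choice} and Part 4 of Lemma \ref{chi},
\[
 s_0-M\le(1+\sqrt{2z})\sqrt V+z .
\]
Also $V=2\mu-a\le2s_0-a+2\sqrt V$, so that $\sqrt V\le2+\sqrt{2s_0-a}$. Since $b\le1$ and $B\ge a$, we have $b^2(2s_0-a)=2bB-b^2a\le2B-a$. Thus, whether or not $M<s_0$, \eqref{B1} implies
\begin{equation}\label{B2}
 (1-k^{-1/2})\,B\le k+2+2z+3\sqrt B+(1+\sqrt{2z})\big(2+\sqrt{2B-a}\,\big).
\end{equation}
This gives first $B\le Ck$, and then $B\le k+CL$. Hence $\sqrt{2B-a}\le\sqrt{3k/2}+C\sqrt{\log k}$. Substituting this and $\sqrt{2z}\le\sqrt{\log k}+C$ in \eqref{B2} proves Part 1. \hfill$\Box$

\bigskip
\noindent{\tt Proof of Part 2 of Theorem \ref{upper}}
Let $k$ be large. Since $\sqrt{8/3}<2$, we may assume that $s_0\varphi(s_0)\ge2k-2L$. By Part 1, $s\beta(s)\le k+2L$ for all $s$. As $s_0\varphi(s_0)=2B-s_0\tau(s_0)$, it follows that
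\begin{equation}\label{near}
 k-L\le B\le k+2L,\qquad \tau(s_0)\le7\eps\,b .
\end{equation}
Because $s_0\varphi(s_0)\le2B$, it suffices to prove that
\begin{equation}\label{goal}
 k-B\ge\big(\sqrt{2/3}-o(1)\big)L .
\end{equation}
All the estimates below are uniform in $G$ and $s_0$.

\medskip
\noindent{\it Step 1: The region $s\ge s_0$.}
We show that
\begin{equation}\label{right}
 \tau(s)\,\big(B-s\,\beta(s)\big)\le C\,L\,\tau(s_0)\qquad\forall s\ge s_0 .
\end{equation}
Let $T$ have the law proportional to $te^{-s_0t}\nu(dt)$, with expectation $E^*$, and let $Z=T/b-1$. Then $Z\ge-1$, $E^*[Z]=0$, and
\[
 E^*[e^Z]=\exp\Big(\int_{s_0-1/b}^{s_0}\beta(s)\,ds-1\Big)\le\exp\Big(\frac{k+2L}{B-1}-1\Big)\le1+C\eps .
\]
Since $e^Z-1-Z\ge Z^2/e$ for $Z\ge-1$, we get $E^*[Z^2]\le C\eps$.

Let $s=s_0+y/b$ with $0\le y\le\log k$. By \eqref{near}, $G(s_0)/G(s)\le e^{7\eps y}\le2$. Using $E^*[Z]=0$,
\[
 \frac{\tau(s)\,(b-\beta(s))}{b\,\tau(s_0)}
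 =\frac{G(s_0)}{G(s)}\,E^*\big[e^{-y}Z\,(1-e^{-yZ})\big]\le2\,E^*[Z^2]\le C\eps .
\]
Here we used $1-e^{-yZ}\le yZ$ for $Z\ge0$, and $e^{y|Z|}-1\le|Z|(e^y-1)$ for $-1\le Z\le0$. At $y=\log k$, Chebyshev's inequality applied to the event $Z\le-1/2$ gives
\[
 \frac{\tau(s)}{\tau(s_0)}\le2\,E^*[e^{-y(1+Z)}]\le2\,\big(4E^*[Z^2]+k^{-1/2}\big)\le C\eps ,
\]
and this bound persists for larger $s$. Hence $\tau(s)(b-\beta(s))\le C\eps\,b\,\tau(s_0)$ for all $s\ge s_0$. As $B-s\beta(s)\le s_0(b-\beta(s))$, \eqref{right} follows.

\medskip
\noindent{\it Step 2: The choice of $\theta$.}
Let $s_1=\max(s_*,\,s_0-b^{-1}\log k)$. By \eqref{near}, $s_1<s_0$, and $\lambda\ge b/2$ on $[s_1,s_0]$. If $s_1=s_*$ then $\tau(s_1)=b/2$. Otherwise $\tau(s_0)\le k^{-1/2}\tau(s_1)$. In both cases $\tau(s_0)\le C\eps\,\tau(s_1)$, so \eqref{markov} gives
\[
 w(s_0)\,F(s_1)\le C\eps\qquad\forall\theta .
\]
Put $\eta=1/\log k$. At $\theta=0$ we have $F(s_1)\ge1/2$, because $s_1\ge B-\log k$, and so $w(s_0)<\eta$. By \eqref{infty} we can fix $\theta$, for the rest of the proof, such that
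\begin{equation}\label{theta}
 w(s_0)=\eta,\qquad\text{and hence}\qquad F(s_1)\le C\eps/\eta=k^{-1/2+o(1)} .
\end{equation}
In particular $M>s_1$, so that $b\,(s_0-M)_+\le\log k$.

Let $H(s)=\min\{B,(\log w(s))_+\}$. For $s\le s_0$, \eqref{left1} gives
\[
 B-s\beta(s)\le H(s)+1+\log(1/\eta)+b\,(s_*-s)_+\,.
\]
By \eqref{right}, the event $\{S>s_0\}$ contributes at most $CL\eta=o(L)$ to $E_Q[B-S\beta]$. With \eqref{left2}, this yields $E_Q[B-S\beta]\le E_Q[H]+o(L)$. Therefore \eqref{minimax} implies
\begin{equation}\label{master}
 E_Q[S\lambda]-E_Q[H]\le k-B+o(L).
\end{equation}

\medskip
\noindent{\it Step 3: The position of $s_0$.}
We show that
\begin{equation}\label{position}
 \mu-s_0\ge(1-o(1))\sqrt{V\log k}\,.
\end{equation}
By Part 3 of Lemma \ref{chi} and \eqref{theta}, this holds with $s_1$ in place of $s_0$. If $b>1/2$, then $s_0-s_1\le2\log k$, and \eqref{position} follows.

Suppose that $b\le1/2$. By \eqref{lsi}, $E_Q[H]\le E_Q[\log w]+1\le E_Q[S\lambda^2]+1$. Thus \eqref{master} and \eqref{near} give $E_Q[S\lambda(1-\lambda)]\le2L$. On $[s_1,s_0]$ we have $s\lambda\ge bs_1/2\ge k/3$ and $\lambda\le(k+2L)/s_1\le2/3$. Hence $Q(s_1<S\le s_0)\le18\eps$. Since $w\ge\eta$ on this interval,
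\[
 F(s_0)\le F(s_1)+18\eps/\eta\le k^{-1/2+o(1)} .
\]
Part 3 of Lemma \ref{chi} again gives \eqref{position}.

\medskip
\noindent{\it Step 4: A lower bound for the left side of \eqref{master}.}
Let $w_0=(w-\eta)_+$. This function vanishes on $[s_0,\infty)$, and $1-\eta\le E[w_0]\le1$. Integration by parts gives
\[
 E_Q[S\lambda]\ge-\int_0^{s_0}w'(s)\,s\,p(s)\,ds=E[w_0\,\kappa].
\]
Also $E_Q[H]\le E[w_0H]+\eta$, since $H\le w$. Bounding $\log w$ by \eqref{markov}, we obtain
\begin{equation}\label{gbound}
 E_Q[S\lambda]-E_Q[H]\ge E[w_0\,g]-\eta,\qquad
 g(s)=\kappa(s)-\min\{B,-\log F(s)\}.
\end{equation}
By \eqref{position}, every $s\in(0,s_0]$ can be written $s=\mu(\xi)$ with $\xi>0$. Then $\kappa(s)\ge\xi s$ by Lemma \ref{chi}, and in particular $g(s)\ge-B$. We claim that, for such $s$,
\begin{equation}\label{claim}
 g(s)\ge\big(\sqrt{2/3}-o(1)\big)L\qquad\text{if }\ \xi\le1.1 .
\end{equation}
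If $\xi s\ge1.1\,k$, this is clear from \eqref{near}. Otherwise $\xi\sqrt s\le1.1\sqrt k$, and Part 2 of Lemma \ref{chi} gives
\[
 g(s)\ge\xi s\,(1-\xi)+a\,\big(\xi-\log(1+\xi)\big)-C\sqrt k\,.
\]
Note that $\xi-\log(1+\xi)\ge0.3\min(\xi^2,1)$. For $1\le\xi\le1.1$, the right side is thus at least $-0.11k+0.15k-C\sqrt k$. For $k^{-1/5}\le\xi\le1$, it is at least $0.15\,k^{3/5}-C\sqrt k$. Both quantities exceed $L$ for large $k$. For $\xi\le k^{-1/5}$, we use $s\ge\mu/(1+\xi)^2$ and $V\xi\ge\mu-s\ge\mu-s_0$, the latter by convexity of $\mu(\cdot)$. With \eqref{position}, they give
\[
 \xi s\,(1-\xi)\ge(1-o(1))\sqrt{\mu^2\log k/V}\,.
\]
The ratio $\mu^2/V=\mu^2/(2\mu-a)$ increases with $\mu\ge a$, and $\mu\ge s_0\ge k-L$. So $\mu^2/V\ge(2/3-o(1))k$, which proves \eqref{claim}.

It remains to discard the values $\xi>1.1$. Since $\lambda\le1$, the function $w(s)e^s$ is nondecreasing, so $S$ is stochastically larger under $Q$ than under $P^1$. The law $P^1$ has mean $\mu(1)\ge k/4$ and variance at most $\mu(1)$, while $\mu(1.1)\le\frac{20}{21}\mu(1)$. Chebyshev's inequality gives $Q(S<\mu(1.1))\le C/k$. As $w_0\le w$ and $g\ge-B$, it follows from \eqref{claim} that $E[w_0\,g]\ge(\sqrt{2/3}-o(1))L$. Together with \eqref{master} and \eqref{gbound}, this proves \eqref{goal}. \hfill$\Box$

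\subsection{Two Consequences}

A transform $G$ defines the rule $\delta_G$ in every dimension $n$. It is the generalized Bayes estimator for $\Pi(dt)=t^{-n/2}\nu(dt)$. In Part 1 below it is $G$ that is held fixed, so the mixing measure changes with $n$.

\begin{corollary}\label{cor}
Assume that the prior is a variance mixture and that $\delta_G$ is minimax in dimension $k\ge3$.
\begin{enumerate}
\item If $k$ exceeds an absolute constant, then $\sqrt{G(\|x\|^2/2)}$ is superharmonic on $\R^n$ for every $n\ge2k$. In particular, $\delta_G$ is minimax in all these dimensions.
\item In dimension $k$, the unbiased estimate of the risk of $\delta_G$ is everywhere at most $3k/2+CL$.
\end{enumerate}
\end{corollary}

\noindent{\tt Proof}
Superharmonicity on $\R^n$ means that $s\varphi(s)\le n$, so Part 1 follows from Part 2 of Theorem \ref{upper}. For Part 2, let $s$ be such that $D(s)>0$, and put $B=s\beta(s)$ and $u=s\tau(s)$. Then $B>k/2$ and $\tau(s)\le u/B$, so that
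\[
 2D(s)\le\frac{2u\,(2B-k-u)}B\le\frac{(2B-k)^2}{2B}\,.
\]
The last expression increases with $B>k/2$, and $B\le k+CL$. \hfill$\Box$

\section{Sharpness of the Bounds}

\subsection{The Main Result}

We use proper spike and slab priors under which $t$ is a mixture of two uniform distributions,
\begin{equation}\label{prior}
 \Pi(dt)\propto\big(A\,{\bf 1}_{[1-1/k,\,1]}(t)+{\bf 1}_{(0,\zeta]}(t)\big)\,dt,\qquad A>0,\quad0<\zeta\le1/2 .
\end{equation}
The slab is a rescaled Strawderman prior, of the kind used in \cite{BSG26}. With Theorem \ref{upper}, the next result proves \eqref{main1} and \eqref{main2}.

\begin{theorem}\label{lower}
Fix $\gamma>0$. For all sufficiently large $k$, the following hold.
\begin{enumerate}
\item Some prior \eqref{prior} with $\zeta=1/k$ has a minimax Bayes estimator and satisfies
\[
 \sup_s s\,\varphi(s)\ge2k-(\sqrt{8/3}+\gamma)L .
\]
\item Some prior \eqref{prior} with $\zeta=1/2$ has a minimax Bayes estimator and satisfies
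\[
 \sup_s s\,\tau(s)\ge k+(\sqrt{3/2}-\gamma)L .
\]
\end{enumerate}
\end{theorem}

\noindent{\tt Proof}
We first bound the risk for the whole family \eqref{prior}. The parameters are chosen in Section \ref{examples}. Write $G=G_1+G_0$ for the contributions of the spike and the slab, and define $\tau_i$, $\beta_i$, $\varphi_i$ and $D_i$ from $G_i$ as in Section 2. Let $\omega=G_1/G$ be the posterior weight of the spike. Given a fixed real number $c$, choose $A$ so that
\[
 \omega(\bar s)=1/2,\qquad\text{where}\quad\bar s=k+cL .
\]
We have $-\omega'=\omega(1-\omega)(\tau_1-\tau_0)$ and $1/3\le\tau_1-\tau_0\le1$. Hence
\begin{equation}\label{omega}
 \omega(s)\le e^{-\xi(s-\bar s)}\quad\text{and}\quad1-\omega(s)\le e^{-\xi(\bar s-s)}
 \qquad\text{for }s>0,\ 0\le\xi\le1/3 .
\end{equation}

For the slab, let $\alpha=a+1$ and $y=\zeta s$. Consider the probability density on $[0,1]$ proportional to $u^{\alpha-1}e^{-yu}$. Let $m_1$ and $m_2$ be its first two moments and $q$ its value at $1$. Integration by parts gives
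\begin{equation}\label{parts}
 y\,m_1=\alpha-q,\qquad y\,m_2=(\alpha+1)\,m_1-q .
\end{equation}
Thus $s\tau_0=ym_1\le\alpha$ and $s\beta_0=\alpha+1-q/m_1\le s\tau_0+1$. It follows that $s\varphi_0\le\alpha+2$, which is the bound of Example 1 in \cite{FSW25}. Subtracting the two identities gives $m_1\ge\alpha/(\alpha+1+y)$. Since $\tau_0=\zeta m_1$, we obtain, for $k\ge12$,
\begin{equation}\label{slab}
 D_0(s)\le-(a-3)\,\tau_0(s)\le-\frac{k\zeta}{8\,(1+\zeta s/k)}\,.
\end{equation}
For the spike, $G_1''/G_1\le\tau_1$ and $\tau_1\ge1-1/k$, so that $D_1(s)\le s-k+1$. By \eqref{D},
\begin{align*}
 D&=\omega D_1+(1-\omega)D_0+s\,\omega(1-\omega)(\tau_1-\tau_0)^2\\
  &\le\omega\,(s-k+1)-s\,\omega'+(1-\omega)D_0 .
\end{align*}
Integration by parts and Lemma \ref{chi} give $E[-S\omega']=E[\omega\kappa]=E[\omega\,(a+N-S)]$. We keep the last term only on the event $\bar s\le S\le2\mu$, and use \eqref{slab}, $P(S>2\mu)\le4/k$ and $1+2\zeta\mu/k\le3\mu/k$. The result is $E[D]\le U(\sigma)-W(\sigma)$, where
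\[
 U(\sigma)=E[\omega(S)\,(N-a+1)],\qquad
 W(\sigma)=\frac{k^2\zeta}{48\,\mu}\Big(P(S\ge\bar s)-\frac4k\Big)_+ .
\]
So $\delta_G$ is minimax provided that $U(\sigma)\le W(\sigma)$ for all $\sigma\ge0$.

We need three properties of $U$. Write
\[
 U(\sigma)=e^{-\sigma}\sum_{n\ge0}\frac{\sigma^n}{n!}\,\omega_n\,(n-a+1),
\]
where $\omega_n=E[\omega(S)\mid N=n]$ is positive and decreasing in $n$. Each term of $\sigma^{1-a}e^\sigma U(\sigma)$ is nondecreasing in $\sigma$. Hence
\begin{equation}\label{U1}
 U(\sigma_0)\le0\quad\Longrightarrow\quad U(\sigma)\le0\ \text{ for all }\sigma\le\sigma_0 .
\end{equation}
Next, $\omega_N$ and $N$ are negatively correlated, so that
\begin{equation}\label{U2}
 U(\sigma)\le(\sigma-a+1)\,E[\omega].
\end{equation}
Finally, for fixed $d>c$ and uniformly in $\sigma\ge\sigma_0=a+dL$,
\begin{equation}\label{U3}
 U(\sigma)\le k^{1/2-(d-c)^2/3+o(1)}\;\frac k\mu\,.
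\end{equation}
To see this, let $y=k^{-1/2}$ and $\xi=\frac23(d-c)\eps$. By \eqref{omega} and $N-a+1\le\sqrt k\,e^{y(N-a+1)}$,
\[
 U(\sigma)\le\sqrt k\,\exp\Big\{y(1-a)+\xi\bar s-a\log(1+\xi)+\sigma\Big(\frac{e^y}{1+\xi}-1\Big)\Big\}.
\]
The coefficient of $\sigma$ is $y-\xi+\xi^2+o(\eps^2)$. At $\sigma=\sigma_0$ the exponent therefore equals
\[
 (c-d)L\,\xi+\tfrac32\,a\,\xi^2+o(\log k)=-\big((d-c)^2/3+o(1)\big)\log k .
\]
For large $k$ the coefficient of $\sigma$ is below $-k^{-1/2}$, and $e^{-(\sigma-\sigma_0)/\sqrt k}\le3k/\mu$ for $\sigma\ge\sigma_0$. This proves \eqref{U3}. The two examples below complete the proof.

\subsection{Two Examples of Proper Minimax Priors}\label{examples}

\subsubsection{Example 1}

Take $\zeta=1/k$ and fix $c<-\sqrt{2/3}$. Since $(3|c|/2)^2>3/2$, we can fix $d$ with
\[
 0<d<|c|/2\qquad\text{and}\qquad(d-c)^2>3/2 .
\]
Let $\sigma_0=a+dL$. At $\sigma_0$, Chebyshev's inequality gives $P(S\ge\bar s)\to1$, and this probability increases with $\sigma$. So $W(\sigma)\ge k/(50\mu)$ for all $\sigma\ge\sigma_0$ when $k$ is large. On the same range $U(\sigma)\le o(1)\,k/\mu$ by \eqref{U3}, and therefore $U\le W$.

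Now let $\sigma=\sigma_0$. For $s\le\bar s+\sqrt k$ and large $k$,
\[
 \sigma_0\,s\le2a^2-\big(|c|-2d-o(1)\big)\,aL<(a-2)(2a-3).
\]
Hence $J(s)\le a-2$ by Part 1 of Lemma \ref{chi}. Using \eqref{omega} and $E[J]=\sigma_0$,
\[
 U(\sigma_0)=E[\omega\,(J-a+1)]\le-\tfrac12F(\bar s)+\sigma_0\,e^{-\sqrt k/3}.
\]
By Part 3 of Lemma \ref{chi}, $F(\bar s)$ is at least a fixed negative power of $k$. So $U(\sigma_0)<0$ for large $k$, and \eqref{U1} gives $U\le0\le W$ for $\sigma\le\sigma_0$. Thus $\delta_G$ is minimax.

Consider the point $s>\bar s$ at which $\omega(s)=k^{-1/2}$. There $\tau\le k^{-1/2}+k^{-1}$ and $\tau\beta=G''/G\ge k^{-1/2}(1-1/k)^2$. Hence $\varphi(s)\ge2-Ck^{-1/2}$ and
\[
 s\,\varphi(s)\ge2k-2|c|L-C\sqrt k\,.
\]
Taking $|c|$ close to $\sqrt{2/3}$ proves Part 1 of Theorem \ref{lower}.

\subsubsection{Example 2}

Take $\zeta=1/2$ and fix $0<c<\sqrt{3/2}$. For $\sigma\le a-1$ we have $U(\sigma)\le0$ by \eqref{U2}. For $\sigma\ge a-1$ we have $U(\sigma)\le CL\,k/\mu$. Indeed, this follows from \eqref{U2} when $\sigma\le a+2L$, and from \eqref{U3} with $d=2$ otherwise.

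At $\sigma=a-1$ we have $\mu=k-1$ and $V=3k/2-2$, so Part 3 of Lemma \ref{chi} gives $P(S\ge\bar s)\ge k^{-c^2/3-o(1)}$. Since this probability increases with $\sigma$,
\[
 W(\sigma)\ge k^{1-c^2/3-o(1)}\;\frac k\mu\qquad\forall\sigma\ge a-1 .
\]
As $1-c^2/3>1/2$, we have $U\le W$ everywhere for large $k$, and $\delta_G$ is minimax.

At $s=\bar s-3\log k$, \eqref{omega} gives $\tau\ge\omega\,\tau_1\ge(1-1/k)^2$. Hence $s\,\tau(s)\ge k+cL-C\log k$. Taking $c$ close to $\sqrt{3/2}$ proves Part 2 of Theorem \ref{lower}. \hfill$\Box$

\vspace{.3cm}
\noindent{\bf Remark}

Example 1 shows that the superharmonicity statement in Corollary \ref{cor} fails if the factor $2$ is replaced by a smaller constant. In the same example $\tau(\bar s)=1/2+O(1/k)$ and $\beta(\bar s)=1-O(1/k)$, so that $k+2D(\bar s)=3k/2-O(L)$. Thus the constant $3/2$ in Corollary \ref{cor} is also optimal.

As is well known, the constant $k$ in the sufficient condition \eqref{stein} cannot be raised either. For $\nu(dt)=t^{\alpha-1}dt$ on $(0,1]$, \eqref{parts} gives $s\varphi(s)\le\alpha+2$ and $sD(s)\to\alpha(\alpha+2-k)$ as $s\to\infty$. If $\alpha+2>k$, the risk therefore exceeds $k$ for large $\|\theta\|$.

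\section{Concluding Remarks}

For a variance mixture, the number $\sup_s s\varphi(s)$ certifies minimaxity when it is at most $k$ and, for large $k$, rules it out when it exceeds $2k$. In high dimension, a search for minimax priors through the function $\varphi$ of \cite{FSW25} may thus be confined to $\varphi(s)\le2k/s$. It cannot be confined to $\varphi(s)\le ck/s$ for any fixed $c<2$ without losing proper minimax priors.

Part 1 of Theorem \ref{upper} holds for every $k\ge3$, and \eqref{B2} makes it explicit. Part 2 and the examples are asymptotic, and we have not computed the dimension from which they apply. We do not know whether minimaxity implies $\varphi(s)\le2k/s$ for every $k\ge3$. The proofs use the mixture structure, in particular the monotonicity of $\tau$ and $\beta$, and we make no claim about the general spherical priors of Section 3 of \cite{FSW25}.

\appendix
\setcounter{section}{1}
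\setcounter{subsection}{0}
\section*{Appendix}

\subsection{The noncentral chi-square distribution}

We prove Parts 1 to 4 of Lemma \ref{chi}.

\medskip
\noindent{\it Part 1.} The gamma density $p_n$ of shape $a+n$ satisfies $(sp_n)'=(a+n-s)p_n$, which gives the formula for $\kappa$. The probabilities $\pi_n=P(N=n\mid S=s)$ satisfy $n(n+a-1)\pi_n=\sigma s\,\pi_{n-1}$. Hence
\[
 E[N(N+a-1)\mid S=s]=\sigma s,\qquad J(s)=\sigma s\,E[(N+a)^{-1}\mid S=s].
\]
Jensen's inequality gives $J(J+a-1)\le\sigma s\le J(J+a)$. These are classical bounds for a ratio of modified Bessel functions; see Amos \cite{Am74}. For $s=\mu(\xi)$, the number $j=\sigma/(1+\xi)$ solves $j(j+a)=\sigma s$. So $J(s)\ge j$ and $\kappa(s)\ge a+j-s=\xi s$.

\medskip
\noindent{\it Parts 2 and 3.} We use Cram\'er's change of measure. Since
\[
 E[e^{-\xi S}]=(1+\xi)^{-a}\exp\big(-\sigma\xi/(1+\xi)\big),
\]
the law of $S$ under $P$ has density $\exp(\xi Y-I(\xi))$ with respect to $P^\xi$, where
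\[
 Y=S-\mu(\xi),\qquad I(\xi)=\xi^2\mu(\xi)-a\,\big(\xi-\log(1+\xi)\big).
\]
The fourth cumulant of $S$ is $6a+24\sigma\le12V$, so its kurtosis is at most $3+12/a\le11$ for every $\sigma$. The same bound therefore holds under $P^\xi$. By H\"older's inequality, each of the events ${\cal A}=\{Y\le0\}$ and ${\cal A}=\{Y\ge0\}$ satisfies
\[
 P^\xi({\cal A})\ge\frac{(E^\xi|Y|)^2}{4\,E^\xi[Y^2]}\ge\frac{(E^\xi[Y^2])^2}{4\,E^\xi[Y^4]}\ge\frac1{44}\,.
\]
Jensen's inequality, applied conditionally on ${\cal A}$, gives for $\xi\ge-1/2$
\[
 -\log P({\cal A})\le I(\xi)+\log44+44\,|\xi|\,E^\xi|Y|\le I(\xi)+C\big(1+|\xi|\sqrt{\mu(\xi)}\,\big).
\]
This contains Part 2. As $\xi\to0$ we have $\mu-\mu(\xi)=V\xi\,(1+O(\xi))$ and $I(\xi)=\frac12V\xi^2(1+O(\xi))$, uniformly in $a$ and $\sigma$. Choose $\xi$ with $\mu(\xi)=\mu\mp c\sqrt{V\log k}$. Since $V\ge\mu\ge k/2$, we get $|\xi|\sim c\sqrt{\log k/V}\to0$ and $|\xi|\sqrt{\mu(\xi)}=O(\sqrt{\log k})$. Part 3 follows.

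\medskip
\noindent{\it Part 4.} For $0<y<1$, the Laplace transform above gives
\[
 \log E[e^{y(S-\mu)}]\le\frac{Vy^2}{2(1-y)}\,.
\]
Part 4 is the resulting Chernoff bound, as in Birg\'e \cite[Lemma 8.1]{Bi01}.

\subsection{The lower tail of the norm}

We prove Part 5 of Lemma \ref{chi}. By Pr\'ekopa's theorem \cite{Pr73}, a marginal of a log-concave function is log-concave. Since the set $\{(x,\rho):\|x\|\le\rho\}$ is convex, $\rho\mapsto P(\|X\|\le\rho)$ is log-concave. Hence the ratio $P(\|X\|\le\rho-y)/P(\|X\|\le\rho)$ is nondecreasing in $\rho$. By the Gaussian isoperimetric inequality \cite{Bo75}, a $1$-Lipschitz function of $X$ falls at least $y$ below its median with probability at most $\frac12e^{-y^2/2}$. The ratio is therefore at most $e^{-y^2/2}$ at $\rho=\sqrt{2M}$, and so also for smaller $\rho$.

\end{document}
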